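# Exponential lower bounds for column generation in min–max–min robust combinatorial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Buchheim and Kurtz showed that the min–max–min robust counterpart of a binary problem in $n$ variables is as easy as the certain problem when $n+1$ solutions may be prepared and the uncertainty set is convex and tractable. For practical use they proposed a column generation algorithm, whose only proven iteration bound is the number of feasible solutions. We study its worst case when it is started at the nominal scenario. With a natural tie-breaking rule, it can generate all $2^n$ solutions of the unconstrained binary problem, both for budgeted uncertainty and for axis-parallel ellipsoids. We then prove exponential lower bounds that hold for every tie-breaking rule. They concern the unconstrained problem with a general ellipsoid, and the shortest path and knapsack problems with budgeted uncertainty. In the knapsack instances all deviations are at most one, yet the error stays at least $1/(3n)$ for exponentially many iterations. All instances are explicit and have polynomial encoding length.

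**Keywords** Robust optimization · Column generation · Lower bounds

**Mathematics Subject Classification** 90C27 · 90C47 · 90C60

## 1 Introduction

A single solution that hedges against all scenarios of an uncertain problem is often conservative. In the $k$-adaptability approach of Bertsimas and Caramanis [2], studied for binary programs by Hanasusanto et al. [10], several solutions are prepared and the choice among them is postponed. Buchheim and Kurtz [5] applied this idea to a feasible set $X\subseteq\{0,1\}^n$ with costs in a convex set $U\subseteq\mathbb R^n$, obtaining the problem

$$\min_{x^{(1)},\dots,x^{(k)}\in X}\ \max_{c\in U}\ \min_{i=1,\dots,k} c^\top x^{(i)}. \tag{M$^3$}$$

They also allow an uncertain constant, which we will not need. For $k\ge n+1$, they solve (M³) in polynomial time from optimization oracles for $X$ and $U$, using the ellipsoid method. Their computations rely instead on a column generation algorithm, restated below as Algorithm 1. It alternates between finding a worst scenario for the solutions at hand and adding a best solution for that scenario. The algorithm is fast in experiments and has been reused as a subroutine for smaller $k$ [15].

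Its analysis in [5, Theorem 4] yields termination because $X$ is finite. The authors remark that it is not polynomial in general, but give no instance. This leaves open whether it is polynomial for simple sets $X$ and the usual uncertainty sets. It also leaves open whether it reaches an error of $\varepsilon$ after a number of iterations polynomial in $n$, $1/\varepsilon$ and the size of $U$. Besançon and Kurtz [4] proved a guarantee of this kind for a different algorithm based on smoothing.

Algorithm 1 is Kelley's cutting plane method [13] applied to the dual problem. In the primal, it corresponds to Dantzig–Wolfe decomposition [6] for polyhedra and to the fully corrective Frank–Wolfe method [11] for ellipsoids. The closest lower bound we know is Nemirovski's example for Kelley's method; see [16, Sect. 3.3.2]. It uses a non-polyhedral function and an adversarial choice among optimal solutions of the master problem. Zhang and Sandholm [18] gave exponential bounds for the related double oracle algorithm. Their bounds hold for every tie-breaking rule in partially observable stochastic games, and for adversarial tie-breaking in extensive-form games.

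The classical examples for pivoting and flow algorithms [14, 17] and the results on Wolfe's minimum norm point method [7, 8] do not apply here. They use polynomially many columns, which are dropped and brought back. Algorithm 1 keeps every column, so a bad instance must force it to find exponentially many different ones.

The aim of this paper is to construct such instances for the problem classes tested in [5]. Unless stated otherwise, the algorithm starts at the nominal scenario.

In Sect. 3 we show that the bound $|X|$ is attained for $X=\{0,1\}^n$ when the oracle selects all items of non-positive cost. This holds for budgeted uncertainty and for axis-parallel ellipsoids, two cases in which even the min–max problem is tractable [1, 3].

The remaining results hold however ties are broken. In Sect. 4 we obtain $2^{(n+1)/2}$ iterations for $X=\{0,1\}^n$, odd $n$ and a general ellipsoid. In Sect. 5 we treat shortest path and knapsack problems with budget $\Gamma=1$. For shortest paths, the bound can be made independent of the start. The knapsack instances rule out an error guarantee of the type obtained in [4]. As by-products, we get exponential bounds for the fully corrective Frank–Wolfe method on box-constrained strictly convex quadratic programs, and for path generation on single-commodity minimum cost flow problems.

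Like the construction of Klee and Minty [14], ours are recursive and use geometrically scaled weights. The new ingredient is a pair of consecutive iterations after which all columns of a completed recursive phase are redundant, so that the phase has to be repeated. Our data have polynomially many digits. We make no claim about random instances or about integer data of polynomial magnitude.

## 2 Preliminaries

We consider ellipsoids

$$U=\{c\mid (c-\bar c)^\top\Sigma^{-1}(c-\bar c)\le1\}$$

with $\Sigma$ positive definite, and budgeted sets with $\Gamma=1$,

$$U=\Big\{c\ \Big|\ c_j=\bar c_j+d_j\delta_j,\ \delta\ge0,\ \sum_j\delta_j\le1\Big\}.$$

In both cases, $\bar c$ is the *nominal scenario*. An item $j$ with *deviation* $d_j>0$ is called *uncertain*. For $k\ge n+1$, the optimal value of (M³) is $\mathrm{opt}=\max_{c\in U}\min_{x\in X}c^\top x$; see [5, Corollary 1 and the proof of Theorem 4].

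**Algorithm 1** (Buchheim and Kurtz [5])

1. Compute $x^1\in\arg\min_{x\in X}\bar c^\top x$ and set $r:=1$.
2. Compute an optimal solution $(t_r,c^r)$ of the *master problem*
$$\max\{t\mid c^\top x^i\ge t\text{ for }i=1,\dots,r,\ c\in U\}.$$
3. Compute $x^{r+1}\in\arg\min_{x\in X}(c^r)^\top x$.
4. If $(c^r)^\top x^{r+1}\ge t_r$, stop. Otherwise increase $r$ and go to Step 2.

In [5] the first scenario is not specified, and a final step, omitted here, selects at most $n+1$ of the generated solutions. An *iteration* is one call to the oracle for $X$. A *run* is an execution with any choice of optimal solutions in Steps 1–3. Note that every selection from $x^1,\dots,x^r$ has objective value at least $t_r$ in (M³).

Our master problems will reduce to systems of the following kind. A *covering system* is a finite set of inequalities $a^\top z\ge b$ with $a\in\mathbb Z^m_{\ge0}\setminus\{0\}$, where the first non-zero entry of each $a$ equals one. The position of this entry is the *leading index* of the inequality.

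The *greedy solution* $\hat z$ is computed for $j=m,m-1,\dots,1$ by taking as $\hat z_j$ the smallest non-negative number that satisfies all inequalities with leading index $j$. It satisfies the whole system. The next two lemmas show that suitable linear and quadratic objectives select it, exactly or approximately.

**Lemma 1** *If all coefficients of a covering system are binary, then $\hat z$ is the unique minimizer of $\sum_j2^jz_j$ among its non-negative solutions.*

*Proof* Let the $j$th row of a matrix $B$ be the $j$th unit vector if $\hat z_j=0$. Otherwise, let it be the coefficient vector of an inequality with leading index $j$ that is tight at $\hat z$. Then $B$ is binary and upper triangular with unit diagonal, and $B(z-\hat z)\ge0$ for all non-negative solutions $z$.

Define $\lambda_j=2^j-\sum_{i<j}B_{ij}\lambda_i$. By induction, $0<\lambda_j\le2^j$. Hence
$$\sum_j2^j(z_j-\hat z_j)=\lambda^\top B(z-\hat z)\ge0,$$
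with equality only for $z=\hat z$. □

**Corollary 1** *Let $U$ be budgeted, with uncertain items $1,\dots,m$ and $d_j=D2^{-j}$. Suppose that each of $x^1,\dots,x^r$ contains an uncertain item. Then the vector $z=(c^r_j-\bar c_j)_{j\le m}$ is the greedy solution of*
$$\sum_{j\le m}x^i_jz_j\ge t_r-\bar c^\top x^i,\qquad i=1,\dots,r.$$

*Proof* The budget constraint reads $\sum_j2^jz_j\le D$. If $z\ne\hat z$, then $\hat z$ satisfies it strictly by Lemma 1. Slightly increasing all entries of $\hat z$ then gives a value larger than $t_r$, a contradiction. □

**Lemma 2** *Consider a covering system with coefficients at most $m$, and let $\rho>1$ satisfy $\kappa:=(m+1)^m/(\rho-1)\le\frac12$. If $z^*$ minimizes $\sum_j\rho^jz_j^2$ over all real solutions, then*
$$\|z^*-\hat z\|_\infty\le2\kappa\|\hat z\|_\infty .$$

*Proof* By the optimality conditions, $(\rho^jz_j^*)_j$ is a non-negative combination of the coefficient vectors of tight inequalities. Thus $z^*\ge0$, and the multipliers of the inequalities with leading index $l$ sum to at most $\rho^lz_l^*$.

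Let $\varphi_j$ be the value that the greedy rule assigns to the $j$th variable when the variables with larger index are fixed as in $z^*$. Then $0\le\varphi_j\le z_j^*$. If $\varphi_j<z^*_j$, no inequality with leading index $j$ is tight, so that $\rho^jz_j^*\le m\sum_{l<j}\rho^lz_l^*$. In either case,
$$0\le z_j^*-\varphi_j\le\delta:=\frac{m\|z^*\|_\infty}{\rho-1}.$$

Moreover, $|\varphi_j-\hat z_j|\le m\sum_{l>j}|z_l^*-\hat z_l|$. Downward induction gives $|z_j^*-\hat z_j|\le\delta(m+1)^{m-j}$. Therefore
$$\|z^*-\hat z\|_\infty\le\kappa\|z^*\|_\infty\le\kappa\|\hat z\|_\infty+\tfrac12\|z^*-\hat z\|_\infty,$$
which implies the claim. □

## 3 Instances on which all solutions are generated

We first show that the iteration bound obtained from the finiteness of $X$ cannot be lowered.

**Theorem 1** *Let $X=\{0,1\}^n$, and let the oracle set $x_j=1$ if and only if $c_j\le0$. Let $U$ be one of the following sets:*

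*(a) the budgeted set with $\bar c_j=-1$ and $d_j=2^{n+2-j}$;*

*(b) the axis-parallel ellipsoid $\{c\mid\sum_j(c_j/R_j+\theta)^2\le1\}$, where $R_j=(n+2)^{-j}$ and $\theta=1/(n+1)$.*

*Then Algorithm 1 generates all $2^n$ elements of $X$ before it stops.*

*Proof* We show that the solutions appear in decreasing order of $\sum_j2^jx_j$. Since $\bar c<0$, the first one is $\mathbf 1$.

Suppose that exactly the solutions preceding some $y\ne\mathbf 1$ have been generated. Put $Z=\{j\mid y_j=0\}$ and $h=\max Z$. Every generated solution contains all items $j>h$ and at least one item of $Z$. We claim that the master problem has a unique optimal scenario $c$, and that for some $K>0$

$$c_j=K\ \ (j\in Z),\qquad c_j=0\ \ (j<h,\ j\notin Z),\qquad c_j<0\ \ (j>h). \tag{1}$$

The oracle then returns $y$, which is strictly cheaper than every generated solution, so the algorithm continues.

(a) The scenario $\mathbf 1$ belongs to $U$, so the master value satisfies $t\ge1$. By Corollary 1, it suffices to follow the greedy rule. No generated solution has its smallest item above $h$, hence $c_j=-1$ for $j>h$. Put $K=t+n-h$. Let $j\le h$, and assume (1) for all larger indices. A generated solution $x$ with smallest item $j$ requires
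$$c_j+\sum_{j<l\le h}c_lx_l\ge K.$$

If $j\in Z$, the sum is non-negative. It vanishes for the solution with smallest item $j$ that agrees with $y$ above $j$, and this solution has been generated. Thus $c_j=K$.

If $j\notin Z$, the sum is at least $K$, with equality for the generated solution with items $j,h,h+1,\dots,n$. Thus $c_j=0$.

(b) The choice of $R_j$ gives

$$\sum_{j<l}1/R_j<\theta/R_l\qquad\text{for all }l. \tag{2}$$

For $K\ge0$, define $\nu_j=(K+\theta R_j)/R_j^2$ for $j\in Z$, and let $\mu=\sum_{j\in Z}\nu_j$. Set $\nu_j=\theta/R_j$ for $j<h$ with $j\notin Z$, and $\nu_j=\mu$ for $j>h$. Finally, let $c_j=R_j^2\nu_j-\theta R_j$, so that $c_j/R_j+\theta=R_j\nu_j$.

For $K=0$ we have $0<R_j\nu_j\le\theta$ for all $j$, so $c$ is an interior point of $U$. We can therefore fix $K>0$ such that $c$ lies on the boundary. Then $\nu$ is an outer normal at $c$, and $\nu_j\le1/R_j$. By (2),
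$$\sum_{j\in Z,\,j<l}\nu_j<\theta/R_l\qquad\text{for all }l.$$

For $l>h$ this gives $c_l<0$, so (1) holds. For $l<h$ with $l\notin Z$, it shows together with $\nu_l\le\nu_h$ that there is $\gamma_l\in[0,1]$ with
$$\nu_l=\sum_{j\in Z,\,j<l}\nu_j+\gamma_l\sum_{j\in Z,\,j>l}\nu_j .$$

For $j\in Z$, obtain $q^j$ from $y$ by setting entry $j$ to one and replacing each entry $l<j$ with $l\notin Z$ by $\gamma_l$. Then $q^j$ is a convex combination of generated solutions, and $\nu=\sum_{j\in Z}\nu_jq^j$.

Let $t=K+\sum_{l>h}c_l$. By (1), the pair $(t,c)$ is feasible for the master problem and $c^\top q^j=t$ for all $j\in Z$. Every feasible pair $(t',c')$ satisfies
$$\mu t'\le\nu^\top c'\le\nu^\top c=\mu t,$$
and the second inequality is strict unless $c'=c$. This proves the claim. □

The tie-breaking rule matters in Theorem 1. If items of cost zero are rejected in (a), the greedy rule shows that the solutions are $\{1,\dots,n\},\{2,\dots,n\},\dots$, and the optimal solution $0$ appears in iteration $n+1$. The constructions in the next two sections leave the oracle no such choice.

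## 4 Ellipsoidal uncertainty

**Theorem 2** *For every odd $n\ge3$ there is an ellipsoid $U\subseteq\mathbb R^n$, with rational data of polynomial encoding length, such that every run of Algorithm 1 on $X=\{0,1\}^n$ generates at least $2^{(n+1)/2}$ different solutions. Moreover, $\mathrm{opt}=0$, whereas $t_r\ge n-1$ for all $r<2^{(n+1)/2}$.*

We prepare the proof by describing the sequence of solutions. Let $m=n-1=2p$. Define an upper triangular binary $m\times m$ matrix $A$ by
$$A_{jl}=1\iff l\in\{j,j+1\}\ \text{ or }\ (l>j\text{ and }l\text{ is odd}).$$
Item $j$ will have cost $(Az)_j-\beta$. A variable with odd index thus raises the costs of all smaller items. Among the smaller items, a variable with even index affects only its predecessor.

Let the list $L_0$ consist of the empty set. The list $L_i$ has three parts:

1. the sets $S\cup\{2i-1,2i\}$, for $S$ running through $L_{i-1}$;
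2. the set $\{2i\}$;
3. the sets of $L_{i-1}$.

It contains $2^{i+1}-1$ different sets, and only the last one is empty. Each proper prefix of $L_p$, including the empty prefix, defines a covering system with coefficients at most $m$,

$$\sum_{j\in S}\big((Az)_j-\beta\big)\ge t\qquad\text{for all }S\text{ in the prefix}. \tag{3}$$

The inequality for $S$ has leading index $\min S$.

**Lemma 3** *Let $0<\beta\le1$ and $t\ge2p$. Consider a proper prefix of $L_p$, and let $S^+$ be the next set in the list. The greedy solution of (3) satisfies $\|\hat z\|_\infty\le t+2p$. Under $\hat z$, the items in $S^+$ cost $-\beta$ and all other items cost at least $t$.*

*Proof* We use induction on $p$, the case $p=0$ being void. Observe that the costs of the items $1,\dots,m-2$ do not depend on $z_m$.

If the prefix does not contain $\{m-1,m\}$, no inequality has leading index $m-1$ or $m$. Hence $\hat z_{m-1}=\hat z_m=0$, and both items cost $-\beta$. What remains is the system of a proper prefix of $L_{p-1}$ with $t+2\beta$ in place of $t$, so the induction hypothesis applies.

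If the prefix ends with $\{m-1,m\}$, then $\hat z_m=0$ and $\hat z_{m-1}=t+2\beta$. Each item $j<m$ now costs at least $t+\beta$. All other inequalities hold with the remaining variables at zero, and item $m$ costs $-\beta$. This is the claim for $S^+=\{m\}$.

If the prefix contains $\{m\}$, then $\hat z_m=t+\beta$ and $\hat z_{m-1}=0$, and the items $m-1$ and $m$ both cost $t$. For any non-negative values of the other variables, each set in the first part of $L_p$ costs at least $2t-(m-2)\ge t$. These sets therefore have no influence on the greedy rule. What remains is the system of a proper prefix of $L_{p-1}$ with the same $t$, and the induction hypothesis applies again. □

Now let $\rho=1+12(m+1)^{m+2}$. Choose weights $w_j$ proportional to $\rho^j$ with $\sum_{j\le m}w_j=1/(25m^2)$.

**Lemma 4** *Let $\beta\in[\frac12,1]$ and $t\in[m,2m]$, and let $z^*$ minimize $\sum_jw_jz_j^2$ subject to (3). Then $(Az^*)_j-\beta$ is negative for $j\in S^+$ and positive otherwise.*

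*Proof* Lemma 2 applies with $\kappa=1/(12(m+1)^2)$, and $\|\hat z\|_\infty\le3m$ by Lemma 3. Hence $\|A(z^*-\hat z)\|_\infty\le6m^2\kappa<\frac12$, so the signs in Lemma 3 are preserved. □

*Proof (of Theorem 2)* Let $U$ consist of all vectors $c$ of the form
$$c_j=(Az)_j+1-2y\quad(j\le m),\qquad c_n=(2m+1)y-1,$$
where $(z,y)\in\mathbb R^m\times\mathbb R$ satisfies $y^2+\sum_jw_jz_j^2\le1$. The map $(z,y)\mapsto c$ is affine and invertible, so $U$ is an ellipsoid, and its encoding length is polynomial. Its center is $(1,\dots,1,-1)$. Identifying solutions with sets, we obtain $x^1=\{n\}$.

Suppose that the solutions generated so far are $\{n\}$ and a proper prefix of $L_p$. The point $y=\frac34$, $z=3m\mathbf 1$ is admissible, since $\frac9{16}+\frac9{25}<1$. At this point every item costs at least $\frac34(2m+1)-1\ge m$. An optimal solution $(t,z,y)$ of the master problem thus satisfies
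$$\tfrac34(2m+1)-1\le t\le c_n=(2m+1)y-1\le2m.$$
It follows that $t\in[m,2m]$ and $\beta:=2y-1\in[\frac12,1]$.

For these values of $t$ and $\beta$, the vector $z$ minimizes $\sum_jw_jz_j^2$ subject to (3). Otherwise we could replace it by the minimizer and reach an interior point of $U$. A small step in the direction $(3\cdot\mathbf 1,1)$ would then increase the cost of every item, and hence the master value.

By Lemma 4 and $c_n\ge t>0$, the unique answer of the oracle is $S^+$. Its cost is at most $0<t$, so the algorithm continues. It therefore generates $\{n\}$ and all of $L_p$, which makes $2^{p+1}$ solutions. Finally, $\mathrm{opt}=0$, because $0\in X$ and $U$ contains a positive vector. □

The *fully corrective Frank–Wolfe method* minimizes a differentiable convex function $q$ over the convex hull of the vertices found so far. It then adds a vertex minimizing the linearization of $q$ at the resulting point, unless that point is optimal.

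**Corollary 2** *For every odd $n\ge3$ there is a strictly convex quadratic function of polynomial encoding length for which this method on $[0,1]^n$, started at the $n$th unit vector, generates at least $2^{(n+1)/2}$ vertices under every tie-breaking rule.*

*Proof* Write $x'=(x_1,\dots,x_m)$ and let
$$q(x)=mx_n^2-\sum_{j\le m}x_j+\frac12\sum_{j\le m}\frac{(A^\top x')_j^2}{w_j}.$$
With $z_j=(A^\top x')_j/w_j$, we have $\nabla q(x)=(Az-\mathbf 1,\,2mx_n)$.

Let $x=\sum_i\lambda_ix^i$ minimize $q$ over the convex hull of $x^1=\{n\}$ and a proper prefix of $L_p$, and put $t=\nabla q(x)^\top x$. Then $\nabla q(x)^\top x^i\ge t$ for all $i$, with equality if $\lambda_i>0$. In particular, $t\le2m$. For $i\ge2$, these are the optimality conditions stating that $z$ minimizes $\sum_jw_jz_j^2$ subject to (3) with $\beta=1$.

Since $3m\mathbf 1$ satisfies (3), the Cauchy–Schwarz inequality gives
$$1-\lambda_1\le\sum_jw_jz_j\le3m\sum_jw_j\le\tfrac12 .$$
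Hence $t=2m\lambda_1\in[m,2m]$. By Lemma 4, the unique minimizer of the linearization is $S^+$, and its cost is below $t$. The result follows by induction. □

## 5 Budgeted uncertainty

In a budgeted set, each deviation acts on a single item. The interaction provided by the matrix $A$ must therefore come from the feasible set. We first construct it for paths, and then modify the construction for the knapsack problem.

### 5.1 The shortest path problem

**Theorem 3** *For all integers $p\ge1$ and $\alpha\ge2$ there is a shortest path instance on an acyclic graph with $6p+1$ arcs and budgeted uncertainty with the following properties. All data are non-negative integers with $O(p+\log\alpha)$ digits. Every run of Algorithm 1 generates at least $3\cdot2^p-2$ paths, and $t_r\ge\alpha\cdot\mathrm{opt}$ for all $r<3\cdot2^p-2$.*

Put $u_i=3^{p-i}$, $V_0=0$ and $V_i=V_{i-1}+4u_i$. The graph $G_0$ is a single arc $(v_0,v_0')$ of cost zero. The graph $G_i$ arises from $G_{i-1}$ by adding two nodes $v_i,v_i'$ and the following six arcs.

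| Arc | Tail | Head | Nominal cost |
|---|---|---|---|
| $e_{2i}$ | $v_i$ | $v_{i-1}$ | $0$ |
| $f_{2i}$ | $v_i$ | $v_{i-1}$ | $3u_i$ |
| $e_{2i-1}$ | $v'_{i-1}$ | $v'_i$ | $0$ |
| $f_{2i-1}$ | $v'_{i-1}$ | $v'_i$ | $3u_i$ |
| $g_i$ | $v_{i-1}$ | $v'_i$ | $V_{i-1}+u_i$ |
| $g'_i$ | $v_i$ | $v'_{i-1}$ | $V_{i-1}+2u_i$ |

Only the arcs $e_j$ are uncertain, and $z_j$ denotes the length of $e_j$. A *path of $G_i$* always leads from $v_i$ to $v_i'$. It either traverses $G_{i-1}$, or uses $g_i$, or uses $g_i'$.

Let the list $P_0$ consist of the only path of $G_0$. The list $P_i$ consists of

- (i) the paths $e_{2i}\,Q\,e_{2i-1}$, for $Q$ running through $P_{i-1}$;
- (ii) the path $e_{2i}\,g_i$;
- (iii) the path $g_i'\,e_{2i-1}$;
- (iv) the paths $f_{2i}\,Q\,f_{2i-1}$, for $Q$ running through $P_{i-1}$ without its last path;
- (v) the path $f_{2i}\,g_i$.

We have $|P_i|=2|P_{i-1}|+2=3\cdot2^i-2$, and only the last path contains no uncertain arc. Requiring all paths in a proper prefix of $P_i$ to have length at least $t$ thus gives a binary covering system. We call $t$ its *threshold*. The *full system* belongs to the prefix that omits only the last path.

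The proof of Theorem 3 rests on two lemmas. The first shows that, for thresholds close to $V_i$, the listed paths control all other paths as well.

**Lemma 5** *Let $t\in[V_i-u_i,V_i]$. Under the greedy solution of the full system of $P_i$ with threshold $t$, every path of $G_i$ has length at least $t$.*

*Proof* For $i=0$ the claim holds since $t\le0$. For $i\ge1$, write $V=V_{i-1}$, $u=u_i$ and $t=V+4u-\gamma$ with $0\le\gamma\le u$.

Path (ii) gives $\hat z_{2i}=3u-\gamma$. The last path in (i) and path (iii) give $\hat z_{2i-1}=\max\{u,2u-\gamma\}=2u-\gamma$. The other paths in (i) yield the full system of $P_{i-1}$ with threshold
$$t'=t-\hat z_{2i}-\hat z_{2i-1}=V-u+\gamma\in[V-u_{i-1},V].$$
The paths in (iv) yield the same system with threshold $t-6u\le t'$, and are redundant. By induction, all paths of $G_{i-1}$ have length at least $t'$.

Neither $e_{2i}$ nor $e_{2i-1}$ is longer than its parallel arc. The three kinds of paths of $G_i$ thus have lengths at least
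$$\hat z_{2i}+t'+\hat z_{2i-1},\qquad \hat z_{2i}+V+u,\qquad V+2u+\hat z_{2i-1},$$
and each of these numbers equals $t$. □

**Lemma 6** *Let $t\ge2V_i$, and consider the greedy solution for a proper prefix of $P_i$ with threshold $t$. Then the next path in the list is the unique shortest path of $G_i$. Its length is $V_i$ if it is the last path of $P_i$, and at most $V_i-u_i$ otherwise.*

*Proof* The case $i=0$ is clear. For $i\ge1$, write again $V=V_{i-1}$ and $u=u_i$, so that $t\ge2V+8u$. The greedy rule fixes the two largest variables as follows, leaving the stated system for $P_{i-1}$.

| Next path in | $\hat z_{2i}$ | $\hat z_{2i-1}$ | Remaining system |
|---|---|---|---|
| (i) | $0$ | $0$ | proper prefix, threshold $t$ |
| (ii) | $0$ | $t-V$ | full, threshold $V$ |
| (iii) | $t-V-u$ | $u$ | full, threshold $V$ |
| (iv), (v) | $t-V-u$ | $t-V-2u$ | proper prefix, threshold $t-6u$ |

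In the last row we have used $\hat z_{2i}+\hat z_{2i-1}\ge t$, which makes all inequalities from (i) redundant for the smaller variables.

Each value of $\hat z_{2i}$ or $\hat z_{2i-1}$ that involves $t$ exceeds $3u$, and the others are below $3u$. In every row, the shorter arc of each parallel pair is therefore unique.

Let $\ell$ be the length of a shortest path of $G_{i-1}$. In the two middle rows, Lemma 5 gives $\ell\ge V$. In the other two rows the threshold is at least $2V$, so the induction hypothesis applies. The shortest lengths of the three kinds of paths are as follows.

| Next path in | Through $G_{i-1}$ | Using $g_i$ | Using $g'_i$ |
|---|---|---|---|
| (i) | $\ell\le V$ | $V+u$ | $V+2u$ |
| (ii) | at least $V+3u$ | $V+u$ | $V+5u$ |
| (iii) | at least $V+4u$ | $V+4u$ | $V+3u$ |
| (iv) | $\ell+6u\le V+3u$ | $V+4u$ | $V+5u$ |
| (v) | $\ell+6u=V+6u$ | $V+4u$ | $V+5u$ |

Row (iv) uses $\ell\le V-u_{i-1}=V-3u$. In each row, the minimum is attained only by the next path of $P_i$. Since $V_i=V+4u$, its length is as claimed. □

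*Proof (of Theorem 3)* Take $G_p$, let $m=2p$, and give $e_j$ the deviation $D2^{-j}$ with $D=2^{m+1}\alpha V_p$. The nominal scenario is the greedy solution for the empty prefix. By Lemma 6, $x^1$ is the first path of $P_p$.

Suppose that $x^1,\dots,x^r$ form a proper prefix of $P_p$. The vector $z=\alpha V_p\mathbf 1$ respects the budget, so $t_r\ge\alpha V_p\ge2V_p$. By Corollary 1 and Lemma 6, the oracle returns the next path of $P_p$. Its length is at most $V_p<t_r$, so the algorithm continues.

Hence all of $P_p$ is generated. The last path has length $V_p$ in every scenario, which gives $\mathrm{opt}\le V_p$. □

The bound on the number of iterations can be made independent of the start.

**Corollary 3** *For all $p,s\ge1$ there is a budgeted shortest path instance with $(s+1)(6p+2)$ arcs and polynomial encoding length on which Algorithm 1, initialized with any $s$ paths, generates at least $3\cdot2^p-2$ further paths.*

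*Proof* Take $s+1$ copies of $G_p$ and identify their sinks. Join a new source to each copy by an uncertain arc $e_{m+1}$ of nominal cost zero. In every copy, give $e_j$ the deviation $D2^{-j}$, where $D=(s+1)2^{m+3}V_p$. All paths contain an uncertain arc, and all uncertain arcs can have length $2V_p$ simultaneously. Thus every master value $t$ is at least $2V_p$.

As in Corollary 1, an optimal scenario restricts to the greedy solution with threshold $t$ in each copy, since otherwise budget could be saved. Consider a copy containing no initial path. As long as the paths generated in it form a proper prefix of $P_p$, its arc $e_{m+1}$ has length zero. By Lemma 6, the next path is then the unique shortest one in this copy and is shorter than $t$. The algorithm cannot stop, and it can add no other path from this copy. □

The same graph defeats path generation in the style of Ford and Fulkerson [9] for a problem without any uncertainty.

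**Corollary 4** *Consider the minimum cost flow problem on $G_p$ with nominal costs and demand $2^{2p+1}$. Let $e_j$ have capacity $2^j$, and let all other arcs be uncapacitated. Start column generation for the path formulation with an uncapacitated artificial source–sink arc of cost $2V_p$, and add one path of minimum reduced cost per iteration. Then at least $3\cdot2^p-2$ paths are added.*

*Proof* The dual of the restricted problem maximizes $2^{2p+1}t-\sum_j2^jz_j$ subject to $t\le2V_p$, $z\ge0$, and the condition that all generated paths have length at least $t$.

The paths in a proper prefix of $P_p$ can carry at most $\sum_j2^j<2^{2p+1}$ units. The artificial arc therefore carries flow, and $t=2V_p$ by complementary slackness. By Lemma 1, $z$ is the greedy solution. By Lemma 6, the next path of $P_p$ is the unique path of minimum reduced cost, and this cost is negative. □

### 5.2 The knapsack problem

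The uncertainty sets in Theorems 2 and 3 are exponentially large compared with the error. One might still hope for a polynomial iteration bound if the error is measured relative to the diameter of $U$. The next result excludes this.

**Theorem 4** *For every $p\ge1$ there is a knapsack instance $X=\{x\in\{0,1\}^n\mid a^\top x\le b\}$ with $n=6p+O(\log(p+1))$ items, budgeted uncertainty and polynomial encoding length, in which each deviation is zero or lies in $[\frac45,1]$, and such that every run of Algorithm 1 satisfies*
$$t_r\ge\mathrm{opt}+\frac1{3n}\qquad\text{for all }r\le3\cdot2^p-2 .$$

*Proof* The idea is to add one solution that contains all uncertain items. Its cost depends only on the small differences between the deviations, and these take over the role of the weights $2^j$.

Let $m=2p$, $\tau=1/(2m)$ and $\eta=2^{-m-2}$. Scale the nominal costs of $G_p$ so that $V_p=\tau/4$; Lemma 6 is invariant under this scaling. Give $e_j$ the deviation $1/(1+\eta2^j)\in[\frac45,1]$. Add an arc $e_0$ parallel to $(v_0,v_0')$, with nominal cost $\tau-1$ and deviation one.

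Let $X'$ consist of the paths of $G_p$ and the single further path $F=\{e_0,e_1,\dots,e_m\}$. We first analyze the algorithm on $X'$. If $z_j$ denotes the cost increase of $e_j$, the budget constraint is
$$z_0+\sum_{j\ge1}(1+\eta2^j)z_j\le1 .$$
Thus the cost of $F$ is at most

$$\tau-\eta\sum_{j\ge1}2^jz_j, \tag{4}$$

with equality if the budget is exhausted.

Only $F$ has negative nominal cost, so $x^1=F$. Suppose that $F$ and a proper prefix of $P_p$ have been generated, and let $(t,z)$ be optimal for the master problem. By (4), $t\le\tau$. Setting $z_j=\tau/2$ for $j\ge1$ and spending the remaining budget on $e_0$ shows that $t\ge\tau/2=2V_p$.

Let $\hat z$ be the greedy solution for the prefix with threshold $t$. Its entries are at most $\tau$, so it uses at most $\frac54m\tau<1$ of the budget. Assume that $(z_1,\dots,z_m)\ne\hat z$. By Lemma 1, expression (4) is then larger than $t$ at $\hat z$. Slightly increasing all entries of $\hat z$ and spending the remaining budget on $e_0$ makes every generated solution cost more than $t$, a contradiction.

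By Lemma 6, the next path of $P_p$ is the unique shortest path of $G_p$ and has length at most $V_p<t$. Since $F$ costs at least $t$, the oracle returns this path. For all $r\le3\cdot2^p-2$ we conclude that

$$t_r-\mathrm{opt}\ge\frac\tau2-V_p=\frac1{16p}. \tag{5}$$

It remains to turn $X'$ into a knapsack set. We use the standard aggregation of equations, as in [12]. Order the nodes as $v_p,\dots,v_0,v'_0,\dots,v'_p$. A set of arcs is a source–sink path if and only if each of the $N=2p+1$ gaps between consecutive nodes is crossed by exactly one of its arcs. To these $N$ equations add
$$\sum_{e\text{ certain}}x_e+Nx_{e_0}+\sum_{l=0}^{\lfloor\log_2N\rfloor}2^l\sigma_l=N,$$
where the $\sigma_l$ are new binary items of cost zero and deviation zero. This equation excludes all paths through $e_0$ except $F$. For every path in $X'$, it determines the $\sigma_l$ uniquely. The binary solutions of the system thus correspond one-to-one to $X'$.

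All coefficients are non-negative integers. Let $\Lambda$ exceed the sum of all coefficients and right-hand sides, multiply the $h$th equation by $\Lambda^h$, and add. By uniqueness of base-$\Lambda$ expansions, the resulting equation $a^\top x=b$ has the same binary solutions.

Let $X=\{x\in\{0,1\}^n\mid a^\top x\le b\}$, and subtract $Ca$ from the nominal costs, where $C>2\max_{c\in U}\|c\|_1$. In every scenario, all optimal solutions now satisfy $a^\top x=b$, and the costs of all solutions with $a^\top x=b$ are shifted by the same constant. The runs of the algorithm and the differences $t_r-\mathrm{opt}$ are therefore unchanged. Since $n\ge6p$, the result follows from (5). □

The set $U$ in Theorem 4 has diameter at most $\sqrt2$. For the intermediate set $X'$, all scenarios even have entries in $[-1,1]$, and the oracle needs only one shortest path computation. Hence, already for $\Gamma=1$ and a polynomial-time oracle, no polynomial in $n$, $\max_{c\in U}\|c\|$ and $1/\varepsilon$ bounds the number of iterations that Algorithm 1 needs to reach an error of $\varepsilon$.
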